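# Beyond Fisher Information: A Short Proof of the Limits of Unbiased Cascade Forecasting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ribeiro, Hoang, and Singh bound the error of unbiased forecasts of the average size of Poisson cascades. For heavy-tailed sizes, their bound is exponential in the maximum size $W$ once the horizon exceeds twice the observation window. Their proof rests on the inversion of a $W\times W$ Fisher information matrix. *Can the bounds be read directly from the forecast?* We show that they can. When the number $n\ge2$ of cascades is unknown, there is essentially one unbiased forecast, and expanding one square bounds its error. For size distributions that do not collapse to a point mass, this proves every case of the theorem, with one necessary correction. The case of exponential tails at the critical horizon holds when $n$ exceeds a suitable multiple of $\log W$, and can be false when $n$ is below a smaller multiple.

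**Keywords:** Cascade Forecast; Unbiased Estimation; Binomial Thinning

## 1. INTRODUCTION

A cascade that infects nobody during the observation window $[0,T]$ leaves no trace in the data, yet it counts toward the average cascade size at a later time $cT$. The main theorem of Ribeiro, Hoang, and Singh [9, Theorem 4.2] measures what these hidden cascades cost an unbiased forecaster.

The only earlier proof we know of reduces the problem to a theorem of Murai, Ribeiro, Towsley, and Wang [7]. That work reparametrizes the model, inverts its Fisher information matrix, carries the inverse back through a Jacobian, and evaluates the resulting nested binomial sums in appendices. *Is this computation necessary?*

### Contributions

We give a self-contained proof that uses neither Fisher information nor the Cramér–Rao bound. Let $K$ be the observed size of a cascade of final size $J\ge1$. The proof rests on one observation: given $J$, the variable $(1-c)^K$ has mean $0$ and second moment $(c-1)^J$. Every unbiased forecast is forced to use this variable, and a single inequality then covers all seven cases of the theorem.

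The argument treats the error as [9] defines it, against the realized average of $n$ cascades. We take $n\ge 2$ to be unknown and the size distribution to be nondegenerate, and we show that neither convention can be dropped. The argument also shows that case 2(b) of the theorem is false if $n$ is unrestricted. We prove that case for $n\ge1+\log_{1/b}W$, where $b$ is the decay rate of the tail, and show that the order $\log W$ is necessary.

### Outline

Section 2 sets up the problem. Section 3.1 contains the whole proof, and Section 3.2 examines its hypotheses. Section 3.3 gives a short proof in the slightly different sampling model of [7]. Section 4 reviews related work and Section 5 concludes.

## 2. DEFINITIONS

Fix $c>1$ and write $r=c-1$.

**DEFINITION 2.1.** *[Cascades]* There are $n$ independent cascades. Their sizes $J_1,\dots,J_n$ at time $cT$ have distribution $\theta=(\theta_1,\dots,\theta_W)$ on $\{1,\dots,W\}$. The infections of cascade $i$ form a constant-rate Poisson process conditioned to have $J_i$ points in $[0,cT]$. Of these, $K_i$ fall in $[0,T]$.

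At rate $\beta$, the density of $j$ ordered arrival times is $\beta^je^{-\beta cT}$, which does not depend on the times. Given the sizes, the infection times are therefore independent and uniform, and

$$E[z^{K_i}\mid J_i]=\Big(\frac{r+z}{c}\Big)^{J_i}.\tag{1}$$

**DEFINITION 2.2.** *[Unbiased Forecast]* The data are the unordered collection $\mathcal O_T$ of cascades with $K_i>0$, with their infection times in $[0,T]$. Both $n$ and $\theta$ are unknown. A forecast $F$ is a function of the data, and its target is $m_{cT}=\frac1n\sum_iJ_i$. It is *unbiased* if $E[F-m_{cT}]=0$ for all $n\ge1$ and all $\theta$ on $\{1,\dots,W\}$. Its error is $\mathrm{MSE}=E[(F-m_{cT})^2]$.

The count $|\mathcal O_T|$ is random while the MSE is a number, so we state bounds in terms of $N=E|\mathcal O_T|$. Each cascade is observed with probability at least $1/c$, hence $n/c\le N\le n$.

Asymptotics are as $W\to\infty$, and both $n$ and $\theta$ may depend on $W$. We call $\theta$ *nondegenerate* if $\max_j\theta_j\le1-\delta$ for a fixed $\delta>0$. For large $W$ this is automatic when $\theta$ is the truncation of a fixed distribution with unbounded support.

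We write $(J,K)$ for a generic cascade and set

$$\mu=E[J],\qquad\sigma^2=\operatorname{Var}J,\qquad G=\sum_{j=1}^W\theta_jr^j,\qquad Z=(-r)^K.$$

## 3. THEORY

### 3.1 Forecast Accuracy Bounds

The following is Theorem 4.2 of [9], with the proviso in case 2(b) added.

**THEOREM 3.1.** *Let $n\ge2$ and let $\theta$ be nondegenerate. Every unbiased forecast satisfies the following.*

1. *If $-\log\theta_W=\omega(W)$, then $\mathrm{MSE}=\Omega(1/N)$.*
2. *If $\log\theta_W=W\log b+o(W)$ with $0<b<1$, then:*
   - *(a) for $c>1+1/b$, $\log\mathrm{MSE}=\Omega(W-\log N)$;*
   - *(b) for $c=1+1/b$, $\mathrm{MSE}=\Omega(W/N)$, as long as $n\ge1+\log_{1/b}W$ or $\sum_j\theta_jb^{-j}=\Omega(W)$;*
   - *(c) for $c<1+1/b$, $\mathrm{MSE}=\Omega(1/N)$.*
3. *If $-\log\theta_W=o(W)$, then:*
   - *(a) for $c>2$, $\log\mathrm{MSE}=\Omega(W-\log N)$;*
   - *(b) for $c=2$ with $\sum_jj^2\theta_j\to\infty$, $\mathrm{MSE}=\omega(1/N)$;*
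   - *(c) for $c<2$, or $c=2$ with $\sum_jj^2\theta_j=O(1)$, $\mathrm{MSE}=\Omega(1/N)$.*

*In cases 2(a) and 3(a), in fact $\log\mathrm{MSE}=\Omega(nW)$.*

**Roadmap:** Lemma 3.1 computes moments of one cascade, Lemma 3.2 finds the unbiased forecasts, and Lemma 3.3 bounds their error.

**LEMMA 3.1.** *For every integer $j\ge0$,*

$$E[cK\mid J=j]=j,\qquad E[Z\mid J=j]=\mathbf 1\{j=0\},\qquad E[Z^2\mid J=j]=r^j.\tag{2}$$

*For $J\sim\theta$, the variable $H=cK-J+\mu Z$ satisfies $E[H\mid J]=0$ and*

$$A:=E[H^2]=r\mu+\mu^2G-2r\mu\theta_1\ \ge\ r(1-\theta_1)+\sum_{j\ge2}\theta_jr^j.\tag{3}$$

PROOF. Given $J$, the count $K$ is binomial, and $cK$ has mean $J$ and variance $rJ$. Setting $z=-r$ and $z=r^2$ in (1) gives the rest of (2). Differentiating (1) at $z=-r$ gives $E[cKZ\mid J]=-r\mathbf 1\{J=1\}$. Expanding $H^2$ now gives the equality in (3). The inequality follows from $\mu\ge1$, because

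$$A=r\mu\big(1-\theta_1+(\mu-1)\theta_1\big)+\mu^2\sum_{j\ge2}\theta_jr^j.\qquad\square$$

By (2), $Z$ detects on average whether a cascade exists. Together with $1/s=\int_0^1t^{s-1}dt$, this lets us divide by the number of cascades without knowing it. Define

$$\Phi=\int_0^1\sum_{i=1}^ncK_i\prod_{l\ne i}\big(t+(1-t)Z_l\big)\,dt.\tag{4}$$

An unobserved cascade contributes a summand $0$ and factors $1$, so $\Phi$ is a function of the data alone.

**LEMMA 3.2.** *The forecast $\Phi$ is unbiased. If $F$ is any unbiased forecast and $\lambda$ is its value on empty data, then*

$$E[F\mid\mathbf J,\mathbf K]=\Phi+\lambda Z_1\cdots Z_n,$$

*where $\mathbf J=(J_1,\dots,J_n)$ and $\mathbf K=(K_1,\dots,K_n)$.*

PROOF. Allow size vectors $\mathbf j\in\{0,\dots,W\}^n$, where size zero means that the cascade is absent. Suppose $\mathbf j$ has $s\ge1$ nonzero entries. By (2),

$$E[\Phi\mid\mathbf J=\mathbf j]=\sum_ij_i\int_0^1t^{s-1}dt=\frac1s\sum_ij_i,\tag{5}$$

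so $\Phi$ is unbiased.

The forecast $F$ has the same conditional means. Indeed, with $s$ cascades its bias is

$$\sum_{j_1,\dots,j_s\ge1}\theta_{j_1}\cdots\theta_{j_s}\,e(j_1,\dots,j_s),$$

where $e$, the bias given the sizes, is symmetric and does not depend on $\theta$. This homogeneous polynomial vanishes on the simplex, hence identically. Its coefficients are positive multiples of the values of $e$, so $e=0$.

Given $\mathbf K$, the observed times are uniform on $[0,T]$ whatever $\mathbf J$ is. The difference between the two sides of the claimed identity is therefore a function $g(\mathbf K)$. We have $E[g(\mathbf K)\mid\mathbf J=\mathbf j]=0$ for every $\mathbf j$: by (2) and (5) if $\mathbf j\ne\mathbf 0$, and by the definition of $\lambda$ if $\mathbf j=\mathbf 0$. Given $\mathbf J=\mathbf j$, we have $\mathbf K\le\mathbf j$ coordinatewise, and $\mathbf K=\mathbf j$ with positive probability. Induction on $\sum_ij_i$ gives $g(\mathbf j)=0$. $\square$

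**LEMMA 3.3.** *For every $n\ge2$, every $\theta$, and every unbiased forecast,*

$$\mathrm{MSE}\ \ge\ \frac{A+\sigma^2G^{\,n-1}}{n}.\tag{6}$$

PROOF. Let $D=\Phi+\lambda Z_1\cdots Z_n-m_{cT}$. Lemma 3.2 and Jensen's inequality give $\mathrm{MSE}\ge E[D^2]$. We test $D$ against the $2n$ variables

$$H_i=cK_i-J_i+\mu Z_i,\qquad R_i=(J_i-\mu)\prod_{l\ne i}Z_l,$$

whose second moments are $A$ and $\sigma^2G^{n-1}$. Throughout we use independence and $E[Z_l\mid J_l]=0$.

These variables are pairwise orthogonal. The $H_i$ are independent and centered. Each $R_i$ is a product of $n\ge2$ independent centered factors, so it is orthogonal to every function of a single cascade. For $i\ne l$, $E[R_iR_l]$ contains the factor $E[(J_i-\mu)Z_i]=0$.

Averaging (4) over cascades $2,\dots,n$ gives

$$E[\Phi\mid J_1,K_1]=\int_0^1\Big(cK_1t^{n-1}+(n-1)\mu\,t^{n-2}\big(t+(1-t)Z_1\big)\Big)dt=\frac{cK_1+(n-1)\mu+\mu Z_1}{n}.$$

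Thus $E[D\mid J_1,K_1]=H_1/n$, and $E[DH_1]=A/n$.

In $E[DR_1]$, the target $m_{cT}$ contributes nothing because $E[R_1\mid\mathbf J]=0$. The $\lambda$ term and the summands $i\ne1$ of (4) contribute nothing because $J_1-\mu$ is orthogonal to both $1$ and $Z_1$. The summand $i=1$ leaves

$$E[DR_1]=E[cK_1(J_1-\mu)]\int_0^1\big((1-t)G\big)^{n-1}dt=\frac{\sigma^2G^{n-1}}n.$$

By symmetry the same values hold for every index. Therefore

$$0\le E\Big[\Big(D-\frac1n\sum_i(H_i+R_i)\Big)^2\Big]=E[D^2]-\frac{A+\sigma^2G^{n-1}}n.\qquad\square$$

PROOF OF THEOREM 3.1. Each case follows from (6) and $n\le cN$. Nondegeneracy gives $A\ge r\delta$, by (3). With $J'$ an independent copy of $J$, it also gives $\sigma^2=\frac12E[(J-J')^2]\ge\frac12P[J\ne J']\ge\delta/2$.

*Cases 1, 2(c), and 3(c).* We have $\mathrm{MSE}\ge r\delta/(cN)$.

*Cases 2(a) and 3(a).* Put $b=1$ in case 3(a), so that $br>1$ in both cases. Then $G\ge\theta_Wr^W\ge e^{\kappa W}$ for some $\kappa>0$ and all large $W$. Hence

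$$\log\mathrm{MSE}\ge(n-1)\kappa W-\log n+\log(\delta/2)=\Omega(nW).$$

This implies the stated bound, since $W-\log N\le W+\log c$.

*Case 2(b).* Here $G=\sum_j\theta_jb^{-j}\ge1/b>1$. Either proviso gives $G^{n-1}=\Omega(W)$.

*Case 3(b).* Here $r=G=1$, so the numerator in (6) is

$$E[J^2]+\mu(1-2\theta_1)\ge E[J^2]-\sqrt{E[J^2]}\to\infty.\qquad\square$$

### 3.2 Why the Hypotheses Are Needed

The $o(W)$ term in case 2 allows polynomial factors in the tail. At the critical horizon these factors matter.

**PROPOSITION 3.1.** *Let $0<b<1$, $c=1+1/b$, and $\theta_j\propto b^j/j^2$ for $1\le j\le W$. If $2\le n\le\frac12\log_{2/b}W$, then the unbiased forecast $\Phi$ has $\mathrm{MSE}=o(W/N)$. Thus case 2(b) is false without a proviso.*

PROOF. The distribution is nondegenerate and satisfies $\log\theta_W=W\log b+o(W)$. Also $1<G\le b^{-1}\sum_jj^{-2}<2/b$ and $E[(cK)^2]=O(1)$. Each factor $t+(1-t)Z_l$ has second moment $t^2+(1-t)^2G\le G$. By (5) and the Cauchy–Schwarz inequality,

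$$\mathrm{MSE}\le E[\Phi^2]\le n^2E[(cK)^2]\,G^{n-1}.$$

Hence $N\cdot\mathrm{MSE}=O(n^3(2/b)^n)=O(\sqrt W\log^3W)$. $\square$

**Unknown $n$.** If $n$ were known, $\frac cn\sum_iK_i$ would be an unbiased forecast with error $r\mu/n\le rW/n$. No exponential bound could then hold.

**Nondegeneracy.** If all sizes equal $1$, then $cK_i=1-Z_i$, and the integrand in (4) is the derivative of $\prod_l(t+(1-t)Z_l)$. The unbiased forecast $\Phi+Z_1\cdots Z_n$ then equals $1$ and makes no error. By continuity, for fixed $n$ the bound $\Omega(1/N)$ fails when $\theta_1\to1$ fast enough.

### 3.3 A Fixed Number of Observed Cascades

This subsection is not needed for Theorem 3.1. It treats the model of [7], to which [9] reduces the problem. There $N$ is a fixed integer, the data are $N$ independent draws $k_1,\dots,k_N$ from $d_k=P[K=k\mid K>0]$, and the target is $\mu$. Write $\eta=P[K>0]\ge1/c$, and use primes for quantities computed under another distribution $\theta'$.

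An estimator $F$ is *locally unbiased* at $\theta$ if $E'[F]-\mu'$ vanishes at $\theta'=\theta$ together with its first derivatives. This is weaker than unbiasedness, and it is all that the Cramér–Rao bound uses.

**THEOREM 3.2.** *Let $W\ge2$ and let all $\theta_j$ be positive. The minimum of $E[(F-\mu)^2]$ over estimators locally unbiased at $\theta$ is $\eta(A+\sigma^2)/N$.*

PROOF. Let $h(k)=ck-\mu+\mu(-r)^k$, so that $h(0)=0$ and $h(K)=H+J-\mu$. By (2), for every $\theta'$,

$$\mu'-\mu=\eta'\sum_kd'_kh(k).\tag{7}$$

In particular $\sum_kd_kh(k)=0$. By Lemma 3.1, $v:=\sum_kd_kh(k)^2=(A+\sigma^2)/\eta$.

Take $d'_k=d_k(1+\varepsilon h(k))$. The linear map $\theta\mapsto\eta d$ is triangular with positive diagonal, so it is invertible. For small $\varepsilon$ the preimage of $d'$ is positive, and normalizing it gives a distribution $\theta'$, smooth in $\varepsilon$, whose observed counts have law $d'$. By (7) and local unbiasedness,

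$$E\Big[(F-\mu)\prod_i\big(1+\varepsilon h(k_i)\big)\Big]=\varepsilon\eta v+o(\varepsilon).$$

Comparing coefficients of $\varepsilon$ gives

$$\eta v=E\Big[(F-\mu)\sum_ih(k_i)\Big]\le\sqrt{E[(F-\mu)^2]\,Nv},$$

which is the lower bound. Equality holds for $F=\mu+\frac\eta N\sum_ih(k_i)$. This estimator is locally unbiased, since (7) gives $E'[F]=\mu+\frac{\eta}{\eta'}(\mu'-\mu)$. $\square$

Cases 1, 2(c), 3(b), and 3(c) follow in this model exactly as before. By (3), cases 2(a) and 3(a) follow in the form $\log\mathrm{MSE}\ge\kappa W-\log(cN)$, and case 2(b) follows when $\sum_j\theta_jb^{-j}=\Omega(W)$. For the distribution of Proposition 3.1 we have $A+\sigma^2=O(1)$, so for locally unbiased estimators case 2(b) fails at every $N$.

The local notion is the relevant one here, because with $N$ fixed no estimator is unbiased for all $\theta$. Indeed, if $\theta$ is supported on $\{1,2\}$, then $\sum_kd_kh(k)=0$ gives $\mu=(1+d_2)/(1-rd_2)$, whereas $E[F]$ is a polynomial in $d_2$.

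## 4. RELATED WORK

Most relevant are Ribeiro et al. [9], who state the theorem, and Murai et al. [7], who carry out the computation behind it. The classification by tails and the role of the sum $G$ are theirs. Theorem 3.2 is a short derivation of the Cramér–Rao bound that [7] evaluates (Section V of the arXiv version).

The variable $(-r)^K$ comes from the literature on counting unseen classes. Goodman [3] showed that the unbiased estimator of the number of classes is unique when it exists, and Lemma 3.2 adapts that idea to the average class size. Frank [1] treated Bernoulli sampling, where the estimator is $\sum_i(1-Z_i)$. Klusowski and Wu [6] discuss its exponentially large variance. Good and Toulmin [2] already observed that extrapolating a species count beyond twice the sample size makes the variance very large. Biased estimators can pass that barrier in species problems [8], and our bounds say nothing about biased forecasts.

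The remaining tools are classical. Treating an expectation as a polynomial in $\theta$ goes back to Halmos [4]. Averaging out the timestamps is Rao–Blackwellization. The variables $H_i$ and $R_i$ lie in the first and last levels of Hoeffding's decomposition [5]. Section 3.3 uses Stein's idea of a hardest one-dimensional subfamily [10]. We have not seen formula (4) or inequality (6) in earlier work.

## 5. CONCLUSIONS

When the number of cascades is unknown, unbiasedness determines the forecast up to one constant and irrelevant noise. For nondegenerate size distributions, the accuracy bounds of [9] then follow from a generating function and one orthogonal projection. The same argument strengthens the exponential bounds from $e^{\Omega(W)}/N$ to $e^{\Omega(nW)}$ and supplies the proviso that the critical exponential case needs.
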